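# Structured Prediction from a Constant Number of Samples via a Trimmed Lovász Hinge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In structured binary classification one predicts $k$ bits and pays a polymatroid function of the set of mistakes. The Lovász hinge is consistent for a variant of this problem, in which one may abstain on some bits and pay the average of the best-case and worst-case losses. We ask how much data this option saves. Without it, coming within $\epsilon$ of the best of the $2^k$ predictions takes $\Theta(k/\epsilon^2)$ samples in the worst case. With it, we show that $\Theta(1/\epsilon^2)$ samples are necessary and sufficient, for every polymatroid and for Jaccard loss. The log-cardinality of the benchmark class thus disappears from the sample complexity, even though abstention comes at no discount. Our learner is a polynomial-time subgradient method for the Lovász hinge that trims the sample separately in each coordinate. The linear dependence on $k$ returns if abstention is any more expensive, if submodularity is dropped, if the benchmark may also abstain, or if one simply minimizes the empirical Lovász hinge.

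**Keywords:** Structured Prediction, Abstention, Sample Complexity, Submodularity, Algorithmic Stability

## 1 Introduction

A joint prediction on $k$ binary outputs, such as a segmentation of an image, is often scored by a submodular function of its mistakes. Yu and Blaschko (2018) introduced the Lovász hinge as a convex surrogate for such losses. Finocchiaro, Frongillo, and Nueve (2022, 2025) proved that it is generally inconsistent for them, and identified the problem it does solve. In their *structured abstain problem*, a prediction may leave some bits blank. Its loss is the average of two scores, one counting the blanks as right and one counting them as wrong.

In that work, abstention arises as a by-product of convexity. We ask whether it is also a statistical resource. Suppose we observe $n$ independent labels, such as segmentations of one image by different annotators. *How large must $n$ be for a prediction with blanks to be nearly as good as the best prediction without them?*

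For a general polymatroid, the best answer we know of is the union bound over $2^k$ predictions, which gives regret $O(\sqrt{k/n})$. Abstention is known to improve the dependence of such bounds on $n$. If abstaining is cheaper than a coin flip by $\gamma$, Bousquet and Zhivotovskiy (2021) obtain regret $\tilde O(d/(\gamma n))$ for classes of VC dimension $d$. Neu and Zhivotovskiy (2020) obtain $O(\log|\mathcal H|/(\gamma n))$ for finite multiclass families $\mathcal H$. Bounds of this type keep the complexity term, here $\log_2|\mathcal H|=k$, and give nothing when $\gamma=0$.

Least-squares surrogates, with or without abstention, have constants that depend on a Hilbert space factorization of the loss (Ciliberto et al., 2016; Garcia et al., 2018). These are small for special losses such as Jaccard, whose similarity is a positive definite kernel (see Zhang, 2026). Even then, one must solve a median problem (Gillenwater et al., 2015), which for Jaccard loss has no FPTAS unless P = NP (Chierichetti et al., 2010).

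We show that structured abstention removes the complexity term altogether. For every $k$ and every polymatroid of total value one, the minimax regret lies between $1/(12\sqrt n)$ and $4/\sqrt n$, just as for predicting a single coin. The table gives worst-case sample complexities for small $\epsilon$.

| Learner | Benchmark | Samples |
|---|---|---|
| never abstains | never abstains | $\Theta(k/\epsilon^2)$ |
| abstains, with fixed weight $\alpha>1/2$ on the worst case | never abstains | $\Theta(k/\epsilon^2)$ |
| **abstains as in the structured abstain problem** | **never abstains** | $\Theta(1/\epsilon^2)$ |
| abstains as in the structured abstain problem | may abstain | $\Omega(k)$ |

Our proof starts from two properties of the subgradients of the Lovász hinge (§3). They lead to a trimmed subgradient method that is stable in the sup norm for any number of steps (§4). We then prove the lower bounds (§5), and extend the upper bound to problems with features and to multiclass labels (§6).

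## 2 Background

### 2.1 Notation

Let $[k]=\{1,\dots,k\}$, $\mathcal Y=\{-1,1\}^k$, and $\mathcal V=\{-1,0,1\}^k$, where $0$ denotes abstention. We write $\mathbb 1$ for the all-ones vector, $\odot$ for the element-wise product, $\{u<t\}$ for $\{i: u_i<t\}$, and $\mathrm{mis}(r,y)=\{i:r_i\ne y_i\}$. For a loss $\ell$ and a distribution $p$ on $\mathcal Y$, let $\ell(r;p)=\mathbb E_{Y\sim p}\ell(r,Y)$.

### 2.2 Polymatroids and the Lovász hinge

For a set function $f$, let $f(i\mid S)=f(S\cup\{i\})-f(S)$. We call $f$ a *polymatroid* if $f(\varnothing)=0$ and these marginals are nonnegative and nonincreasing in $S$. Throughout, $\vec f=\{f_y\}_{y\in\mathcal Y}$ is a collection of polymatroids with $f_y([k])\le 1$. It is *symmetric* if all $f_y$ equal a single $f$.

The structured classification loss, the structured abstain loss, and the Lovász hinge are
$$
\begin{aligned}
\ell(r,y)&=f_y(\mathrm{mis}(r,y)), && r\in\mathcal Y,\\
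\ell_{\rm abs}(v,y)&=\tfrac12 f_y(\{v\odot y<0\})+\tfrac12 f_y(\{v\odot y\le 0\}), && v\in\mathcal V,\\
L(u,y)&=\tfrac12\int_{-1}^{1} f_y(\{u\odot y<t\})\,dt, && u\in[-1,1]^k .
\end{aligned}
$$
We have halved $\ell_{\rm abs}$ and $L$ relative to Finocchiaro et al. (2025), so that all three losses agree on $\mathcal Y$. Since $f_y$ is increasing with values in $[0,1]$, shifting $t$ gives
$$|L(u,y)-L(u',y)|\le \tfrac12\|u-u'\|_\infty. \tag{1}$$

Let $\psi_\tau(u)_i$ be $0$ if $|u_i|<\tau$ and $\mathrm{sign}(u_i)$ otherwise. A fixed threshold does not give a calibrated link in general, but a random one preserves the loss. Splitting the integral at $t=0$ gives
$$L(u,y)=\int_0^1\ell_{\rm abs}(\psi_\tau(u),y)\,d\tau. \tag{2}$$

Order the indices by increasing margin $u_iy_i$, breaking ties by index. Let $P_i(u,y)$ be the set of indices preceding $i$, and define
$$w_i(u,y)=f_y(i\mid P_i(u,y)),\qquad g_i(u,y)=y_i\,w_i(u,y).$$
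Each set $\{u\odot y<t\}$ is an initial segment of this order, so
$$L(u,y)=\sum_i w_i(u,y)\frac{1-u_iy_i}{2},\qquad \sum_i w_i(u,y)=f_y([k])\le1. \tag{3}$$
The vector $-g(u,y)/2$ is the usual greedy subgradient of $L(\cdot,y)$ (Bach, 2013).

### 2.3 The learning problem

A *learner* knows $\vec f$, receives $n$ independent labels $y^1,\dots,y^n$ from an unknown $p$, and outputs a possibly random $\hat v\in\mathcal V$. We denote the empirical distribution by $\hat p$. The *regret* of the learner is
$$\mathbb E\,\ell_{\rm abs}(\hat v;p)-\min_{r\in\mathcal Y}\ell(r;p).$$

Our bound depends on $\vec f$ through a single parameter.

**Definition 1.** The *width* of $\vec f$ is
$$\max_{r\in\mathcal Y,\ \pi}\ \sum_{i=1}^k\ \max_{y\in\mathcal Y} f_y\big(\pi_i\mid \mathrm{mis}(r,y)\cup\{\pi_1,\dots,\pi_{i-1}\}\big),$$
where $\pi$ ranges over the permutations of $[k]$.

Our running examples are the symmetric collections and Jaccard loss. The latter is given by the polymatroids $J_y(S)=|S|/|S\cup\{y>0\}|$, with $0/0=0$.

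**Lemma 2.** A symmetric collection has width $f([k])\le 1$. Jaccard loss has width at most $2$.

See Appendix A for omitted proofs.

## 3 Two properties of the subgradients

A single label can put all of its subgradient mass on one coordinate. When $k\gg n$, an empirical minimizer can therefore fit each label on a coordinate of its own. We first show that these large entries can be ignored when competing with $\mathcal Y$, and then record a monotonicity property.

### 3.1 A stronger subgradient inequality

Without its last term, the inequality below is just convexity of $L$. It is essential that $b$ does not depend on $y$.

**Lemma 3.** Let $\vec f$ have width at most $B$. For all $u\in[-1,1]^k$ and $r\in\mathcal Y$, there is $b\in\mathbb R_+^k$ with $\sum_i b_i\le B$ such that, for every $y\in\mathcal Y$,
$$L(u,y)-\ell(r,y)\ \le\ \tfrac12\langle r-u,\,g(u,y)\rangle-\sum_i\big(r_i\,g_i(u,y)-b_i\big)_+ . \tag{4}$$

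*Proof.* Treat $r$ as a label, and set
$$b_i=\max_{y\in\mathcal Y}f_y\big(i\mid \mathrm{mis}(r,y)\cup P_i(u,r)\big).$$
The sets $P_i(u,r)$ are the predecessor sets of one permutation, so $\sum_i b_i\le B$.

Fix $y$, and write $S=\mathrm{mis}(r,y)$ and $w_i=w_i(u,y)$. Adding the remaining indices to $S$ in the order given by $(u,y)$ yields
$$f_y([k])-f_y(S)=\sum_{i\notin S}f_y\big(i\mid S\cup P_i(u,y)\big).$$
By submodularity, the $i$th term is at most $w_i$. Outside $S$, the margins $u\odot y$ and $u\odot r$ coincide, so $S\cup P_i(u,y)=S\cup P_i(u,r)$ for $i\notin S$. The $i$th term is therefore also at most $b_i$. Using $f_y([k])=\sum_i w_i$,
$$\ell(r,y)\ \ge\ \sum_i w_i-\sum_{i\notin S}\min(w_i,b_i)\ =\ \sum_{i\in S}w_i+\sum_{i\notin S}(w_i-b_i)_+ .$$
The first sum on the right equals $\sum_i w_i(1-r_iy_i)/2$. The second equals $\sum_i(r_ig_i-b_i)_+$, because $r_ig_i=w_i$ off $S$ and $r_ig_i\le0$ on $S$. Subtracting from (3) gives (4). ∎

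### 3.2 A comparison principle

The next lemma is a signed form of the familiar monotonicity of greedy subgradients (see Chakrabarty et al., 2017).

**Lemma 4.** If $u_i-u_i'=\|u-u'\|_\infty$, then $g_i(u,y)\le g_i(u',y)$ for all $y\in\mathcal Y$.

*Proof.* Let $\delta=u-u'$. The indicator of $l\in P_i(u,y)$ is a nondecreasing function of $u_iy_i-u_ly_l$. Passing from $u'$ to $u$ changes this quantity by $\delta_iy_i-\delta_ly_l$.

If $y_i=1$, the change is nonnegative for every $l$. Then $P_i(u,y)\supseteq P_i(u',y)$, so $w_i(u,y)\le w_i(u',y)$. If $y_i=-1$, the inclusion and the inequality are both reversed. Multiplying by $y_i$ gives the claim in either case. ∎

## 4 A constant number of samples suffices

We now define the learner (§4.1), prove that it is stable (§4.2), and bound its regret (§4.3).

Several ingredients are borrowed. Coordinate-wise trimmed gradients were used for robustness by Yin et al. (2018). Tying the output to the number of samples one must discard is in the spirit of the inverse sensitivity mechanism (Asi and Duchi, 2020). The passage from stability to generalization is due to Bousquet and Elisseeff (2002), and was applied to gradient methods by Hardt et al. (2016).

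### 4.1 The trimmed Lovász hinge method

Fix an integer $1\le m\le n$ and let $\eta=2/m$. The iterates lie in the grid $\{-1,-1+\eta,\dots,1\}^k$.

**Definition 5.** For a grid point $u$ and $i\in[k]$, let $a_i=m(1+u_i)/2\in\{0,\dots,m\}$. From the $n$ numbers $g_i(u,y^1),\dots,g_i(u,y^n)$, delete the $a_i$ largest and the $m-a_i$ smallest. The *trimmed direction* $G_i(u)$ is $1/n$ times the sum of the remaining numbers.

Thus the further $u_i$ moves toward $+1$, the more evidence for $+1$ is discarded. By (3), $\|G(u)\|_1\le1$.

The method starts at $u^0=\mathbb 1$ and runs for $T=kn$ steps.

1. At step $t=0,\dots,T-1$, draw $\xi^t$ uniformly from $[-1,1]$.
2. Set $s_i=1$ if $0<\xi^t<G_i(u^t)$, set $s_i=-1$ if $G_i(u^t)<\xi^t<0$, and set $s_i=0$ otherwise.
3. Let $u^{t+1}$ be $u^t+\eta s$, clipped to $[-1,1]^k$.

Finally, it draws $t$ uniformly from $\{0,\dots,T-1\}$ and $\tau$ uniformly from $[0,1]$, sets $\hat u=u^t$, and outputs $\hat v=\psi_\tau(\hat u)$. The method runs in polynomial time and uses $O(k^2n^2)$ evaluations of $\vec f$.

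### 4.2 Stability

**Proposition 6.** Run the method with the same internal randomness on two samples that differ in one label. The iterates $u^t$ and $\tilde u^t$ satisfy $\|u^t-\tilde u^t\|_\infty\le\eta$ for all $t$.

*Proof.* We induct on $t$, dropping the superscript. By symmetry it suffices to show that $u_i-\tilde u_i\le\eta$ still holds after a step. Clipping is monotone and 1-Lipschitz, so we may check this before clipping. As both points lie on the grid, there are two cases.

*Case 1: $u_i-\tilde u_i\le0$.* Depending on the sign of $\xi$, the increments $s_i,\tilde s_i$ both lie in $\{0,1\}$ or both lie in $\{-1,0\}$. The difference therefore grows by at most $\eta$.

*Case 2: $u_i-\tilde u_i=\eta$.* By induction, $u_i-\tilde u_i=\|u-\tilde u\|_\infty$. Lemma 4 gives $g_i(u,y)\le g_i(\tilde u,y)$ for each of the $n-1$ shared labels $y$.

Let $x_1\le\dots\le x_n$ and $\tilde x_1\le\dots\le \tilde x_n$ be the sorted lists from Definition 5 in the two runs. For $q<n$, at least $q$ shared labels have $g_i(\tilde u,y)\le\tilde x_{q+1}$, and hence $x_q\le\tilde x_{q+1}$. Since $\tilde a_i=a_i-1$,
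$$nG_i(u)=\sum_{q=m-a_i+1}^{n-a_i}x_q\ \le\sum_{q=m-a_i+1}^{n-a_i}\tilde x_{q+1}=n\tilde G_i(\tilde u).$$
For fixed $\xi$, the increment is nondecreasing in $G_i$. Thus $s_i\le\tilde s_i$, and the difference does not grow. ∎

### 4.3 The regret bound

Each coordinate discards its own $m$ labels. When $k$ is large, this can remove all of the subgradient mass in the sample. Lemma 3 shows that the cost is nevertheless small.

**Lemma 7.** Let $\vec f$ have width at most $B$. For every grid point $u$ and every $r\in\mathcal Y$,
$$L(u;\hat p)-\ell(r;\hat p)\le\tfrac12\langle r-u,G(u)\rangle+\frac{mB}{n}.$$

*Proof.* Take $b$ from Lemma 3 and let $\lambda_i=(1-r_iu_i)/2\in[0,1]$, so that $\frac12(r_i-u_i)=\lambda_ir_i$. Write $z_{ij}=r_ig_i(u,y^j)$. Averaging (4) over the sample gives
$$L(u;\hat p)-\ell(r;\hat p)\le\frac1n\sum_i\sum_j\big[\lambda_iz_{ij}-(z_{ij}-b_i)_+\big].$$
If label $j$ is kept in coordinate $i$, bound the bracket by $\lambda_iz_{ij}$. These terms contribute $\frac12\langle r-u,G(u)\rangle$. If it is deleted, the bracket is at most $(z_{ij})_+-(z_{ij}-b_i)_+\le b_i$. There are $m$ deletions per coordinate, so these terms contribute at most $mB/n$. ∎

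**Theorem 8.** Let $\vec f$ have width at most $B$, where $B\ge1$, and take $m=\lceil\sqrt{n/B}\,\rceil$. For all $k$, $n$, and $p$, the method of §4.1 satisfies
$$\mathbb E\,\ell_{\rm abs}(\hat v;p)\ \le\ \min_{r\in\mathcal Y}\ell(r;p)+4\sqrt{B/n}.$$
In particular, its regret is at most $4/\sqrt n$ for every symmetric polymatroid, and at most $6/\sqrt n$ for Jaccard loss.

*Proof.* Let $r$ minimize $\ell(\cdot;p)$. Given the sample and $u^t$, we have $\mathbb E s_i=G_i(u^t)/2$ and $\mathbb E s_i^2=|G_i(u^t)|/2$. Clipping does not increase the distance to $r$, so
$$\mathbb E\|u^{t+1}-r\|_2^2\le\mathbb E\|u^t-r\|_2^2-\eta\,\mathbb E\langle r-u^t,G(u^t)\rangle+\eta^2/2 .$$
Summing over $t$ and using $\|u^0-r\|_2^2\le4k$,
$$\tfrac12\,\mathbb E\langle r-\hat u,G(\hat u)\rangle\le\frac{2k}{\eta T}+\frac\eta4=\frac mn+\frac1{2m}.$$
As $\mathbb E\,\ell(r;\hat p)=\ell(r;p)$, Lemma 7 now gives
$$\mathbb E\,L(\hat u;\hat p)\le\ell(r;p)+\frac1{2m}+\frac{m(B+1)}n. \tag{5}$$

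Next, let $\hat u^{(j)}$ be the result of replacing $y^j$ by an independent copy, with the same internal randomness. It has the law of $\hat u$ and is independent of $y^j$. By Proposition 6 and (1),
$$\mathbb E\,L(\hat u;p)=\mathbb E\,L(\hat u^{(j)},y^j)\le\mathbb E\,L(\hat u,y^j)+\frac1m .$$
Average over $j$ and combine with (2) and (5). The regret is at most
$$\frac3{2m}+\frac{2mB}{n}\ \le\ \frac72\sqrt{\frac Bn}+\frac{2B}n .$$
This is at most $4\sqrt{B/n}$ when $n\ge16B$. For smaller $n$ the claim is trivial, since losses lie in $[0,1]$. ∎

Our proof uses the independence of the labels. We leave open whether a regret bound free of $k$ holds for adversarial sequences.

## 5 Tightness

We show that the rate in Theorem 8 is optimal (§5.1). We then show that the theorem depends on the price of abstention and on submodularity (§5.2), and on the choice of algorithm and benchmark (§5.3).

The first two parts reduce to the standard lower bound for agnostic classification (Devroye et al., 1996, Chapter 14), in the following form.

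**Lemma 9.** Consider any randomized rule that maps $n$ independent examples in $[d]\times\{0,1\}$ to a classifier $[d]\to\{0,1\}$. On some distribution, its expected excess error is at least $\frac1{12}\min\{1,\sqrt{d/n}\}$.

### 5.1 Every polymatroid is as hard as a coin

**Proposition 10.** For every symmetric polymatroid with $f([k])=1$, and for Jaccard loss, every learner has regret at least $1/(12\sqrt n)$ on some $p$.

*Proof.* In the symmetric case, $f(S)+f([k]\setminus S)\ge1$ for all $S$. Hence
$$\ell_{\rm abs}(v,\mathbb 1)+\ell_{\rm abs}(v,-\mathbb 1)\ge1\quad\text{for all }v\in\mathcal V.$$
The same holds for Jaccard loss, since $J_{\pm\mathbb 1}(S)\ge|S|/k$.

Let $p$ be supported on $\{\mathbb 1,-\mathbb 1\}$. Given $v$, guess $-\mathbb 1$ with probability $\ell_{\rm abs}(v,\mathbb 1)$ and guess $\mathbb 1$ otherwise. On either label $y$, this guess errs with probability at most $\ell_{\rm abs}(v,y)$. For $r=\pm\mathbb 1$, the risk $\ell(r;p)$ equals the error probability. Now apply Lemma 9 with $d=1$. ∎

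The dependence on the width is also optimal in the worst case. Let $f_y(S)$ indicate whether $j(y)\in S$, where the index $j(y)\in[d]$ is encoded in the coordinates of $y$ beyond the first $d$. This collection has width at most $d$. An abstention costs the same as a random guess, so Lemma 9 gives regret at least $\frac1{12}\min\{1,\sqrt{d/n}\}$.

### 5.2 The price one half is critical

For $\alpha\in[0,1]$, define the *$\alpha$-regret* by replacing $\ell_{\rm abs}$ with
$$\ell_\alpha(v,y)=(1-\alpha)f(\{v\odot y<0\})+\alpha f(\{v\odot y\le0\}).$$
This loss is increasing in $\alpha$, so Theorem 8 holds for all $\alpha\le1/2$. It holds for no larger $\alpha$.

**Theorem 11.** There is an absolute constant $c_0>0$ such that the following hold for all $k,n\ge 1$, with $\Delta=c_0\min\{1,\sqrt{k/n}\}$.

(i) For each $\alpha\in(1/2,1]$, there is a symmetric polymatroid for which every learner has $\alpha$-regret at least $(\alpha-\frac12)\Delta$ on some $p$. In particular, taking $\alpha=1$, every learner that never abstains has regret at least $\Delta/2$ on some $p$.

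(ii) There is an increasing supermodular $f$, with $f(\varnothing)=0$ and $f([k])=1$, for which every learner has regret at least $\Delta$ on some $p$.

For fixed $\alpha$, empirical risk minimization over $\mathcal Y$ matches these bounds up to constants. The proof hides a classification problem in a small perturbation of Hamming loss. That a submodular function can take freely chosen values on many well-separated sets is an idea we take from Balcan and Harvey (2011).

*Proof.* For $k<512$, apply Proposition 10 to the modular function $|S|/k$ and take $c_0$ small. Otherwise, by letting $f$ ignore at most half of the coordinates, we may assume that $k\ge512$ is a power of two. Identify $\mathcal Y$ and $2^{[k]}$ with $\mathbb F_2^k$, so that $\mathrm{mis}(r,y)=r+y$.

**A code.** Let $\mathcal C_0$ be the first-order Reed–Muller code. It has dimension $\log_2k+1$ and distance $k/2$, and a uniform codeword has pairwise independent uniform coordinates.

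Let $\mathcal C\supseteq\mathcal C_0$ be a maximal linear code of distance at least $k/4$. By maximality, the balls of radius $k/4$ around $\mathcal C$ cover $\mathbb F_2^k$. Each has at most $2^{0.82k}$ points, so $\dim\mathcal C\ge0.18k$.

Put $d=k/8$ and $X=\mathbb F_2^{\log_2d}$. Counting dimensions, there is a surjective linear map
$$\Lambda:\mathcal C\to\mathbb F_2^{X}\times X\times\mathbb F_2$$
that vanishes on $\mathcal C_0$. For $\Lambda c=(\sigma,x,z)$, let $\chi(c)=1$ if $\sigma(x)+z=1$, and $\chi(c)=0$ otherwise.

**The set functions.** Let $\rho=1/32$ and $\mu(S)=|S|/k$, and define
$$\beta(S)=\sum_{c\in\mathcal C}\chi(c)\,\big(\rho-\mu(S+c)\big)_+^2 .$$
Then $0\le\beta\le\rho^2$ and $\beta(\varnothing)=\beta([k])=0$. On any two-dimensional face of the cube, at most one summand is not identically zero. Hence, in absolute value, the marginals of $\beta$ are at most $2\rho/k$ and its mixed second differences are at most $2/k^2$.

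The mixed second differences of $\mu^2$ equal $2/k^2$. So both $\mu^2+\beta$ and $\mu^2-\beta$ are supermodular, and their marginals are at most $3/k$ in absolute value. We take
$$\text{(i)}\quad f=\mu-\gamma(\mu^2+\beta)\ \text{ with }\gamma=\tfrac13(\alpha-\tfrac12),\qquad\qquad\text{(ii)}\quad f=\tfrac12(\mu+\mu^2-\beta).$$
Both are increasing and vanish at $\varnothing$. The first is submodular with $f([k])\le1$, and the second is supermodular with $f([k])=1$.

**The distributions.** Convert an example $(x,z)\in X\times\mathbb F_2$ into a uniformly random label $y\in\Lambda^{-1}(0,x,z)$. Any resulting distribution $p$ is invariant under $\mathcal C_0$, and so has pairwise independent uniform coordinates. Thus $\mathbb E\mu(r+y)$ and $\mathbb E\mu(r+y)^2$ do not depend on $r$.

A codeword $c$ with $\Lambda c=(\sigma,x_0,z_0)$ defines the classifier $x\mapsto\sigma(x+x_0)+z_0+1$, and every classifier arises in this way. It is correct on $(x,z)$ exactly when $\chi(c+y)=1$. Since $\beta(c+y)=\rho^2\chi(c+y)$,
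$$\ell(c;p)=\kappa_0-\kappa\Pr[\text{the classifier of $c$ is correct}], \tag{6}$$
where $\kappa_0$ is a constant, $\kappa=\gamma\rho^2$ in (i), and $\kappa=\rho^2/2$ in (ii).

It remains to map each $v\in\mathcal V$ to a codeword whose risk is no larger under every such $p$. Lemma 9 and (6) then give regret at least $\frac\kappa{12}\min\{1,\sqrt{d/n}\}$, as required.

Let $A$ be the abstain set of $v$, let $a=|A|$, and let $r\in\mathcal Y$ agree with $v$ outside $A$. The two sets in the loss of $v$ are $W=(r+y)\setminus A$ and $W\cup A$.

**Case (i).** The term $\mu$ contributes $\frac12+(\alpha-\frac12)a/k$ to $\ell_\alpha(v;p)$, and contributes $\frac12$ to $\ell(r;p)$. Both $W$ and $W\cup A$ are within distance $a$ of $r+y$, so the remaining terms differ by at most $3\gamma a/k=(\alpha-\frac12)a/k$. Thus $\ell_\alpha(v;p)\ge\ell(r;p)$.

Let $c$ be a codeword nearest to $r$. Then $\beta(r+y)\le\rho^2\chi(c+y)$ for all $y\in\mathcal C$, so $\ell(r;p)\ge\ell(c;p)$.

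**Case (ii).** The variable $|W|$ has mean $(k-a)/2$ and variance $(k-a)/4$. Therefore
$$\ell_{\rm abs}(v;p)=\kappa_0+\frac{a^2-a}{8k^2}-\frac14\,\mathbb E\big[\beta(W)+\beta(W\cup A)\big].$$
If $a>k/8$, the middle term is at least $1/512\ge\rho^2/2$. Then $\ell_{\rm abs}(v;p)\ge\kappa_0$, and any codeword will do.

If $a\le k/8$, at most one codeword $c$ satisfies $|(r+c)\setminus A|<\rho k$, because $a+2\rho k<k/4$. Take this $c$, or any codeword if there is none. Then $\beta(W)$ and $\beta(W\cup A)$ are both at most $\rho^2\chi(c+y)$, and so $\ell_{\rm abs}(v;p)\ge\ell(c;p)$. ∎

### 5.3 The Lovász hinge itself overfits

One might hope to prove Theorem 8 by minimizing the Lovász hinge and transferring a bound on its excess risk. Both steps fail, even for the average of 0-1 loss and Hamming loss.

**Proposition 12.** Let $f(S)=\frac12+\frac{|S|}{2k}$ for $S\ne\varnothing$, and let $k\ge20n$ be even.

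(i) There is a $p$ such that, with probability at least $1-e^{-2n/225}$, every minimizer $v$ of $\ell_{\rm abs}(\cdot;\hat p)$ has $\ell_{\rm abs}(v;p)\ge\min_{r\in\mathcal Y}\ell(r;p)+\frac1{20}$.

(ii) Every learner has $\mathbb E\,\ell_{\rm abs}(\hat v;p)\ge\min_{v\in\mathcal V}\ell_{\rm abs}(v;p)+\frac1{20}$ on some $p$.

Part (i) covers empirical minimization of the Lovász hinge followed by any calibrated link. By (2), part (ii) shows that no method has small excess Lovász hinge risk on all $p$ when $n\ll k$.

*Proof.* Let $y^{(i)}$ be $\mathbb 1$ with coordinate $i$ flipped. Let $\hat K$ be the set of coordinates flipped somewhere in the sample. In both constructions, $|\hat K|\le n$.

(i) Let $p$ put mass $1/3$ on $\mathbb 1$ and spread the rest evenly over the $y^{(i)}$. Then $\ell(\mathbb 1;p)=\frac13+\frac1{3k}$.

By Hoeffding's inequality, with the stated probability at least $3/5$ of the labels contain a flip, and then $\ell(\mathbb 1;\hat p)\ge\frac3{10}$. Abstaining on $\hat K$ and predicting $+1$ elsewhere has empirical loss at most $\frac14+\frac n{4k}<\frac3{10}$. So any minimizer $v$ differs from $\mathbb 1$. As $f$ is strictly increasing, $v$ equals $+1$ outside $\hat K$.

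Thus $v$ loses at least $\frac14$ on $\mathbb 1$, and at least $\frac12$ on $y^{(i)}$ for $i\notin\hat K$. Its risk exceeds $\ell(\mathbb 1;p)$ by at least $\frac1{12}-\frac{n+1}{3k}\ge\frac1{20}$.

(ii) Draw $K\subseteq[k]$ of size $k/2$ uniformly, and let $p$ be uniform on $\{y^{(i)}:i\in K\}$. Abstaining on $K$ and predicting $+1$ elsewhere has risk $3/8$.

Condition on the sample and on $\hat v$, and let $y^{(I)}$ be a fresh label. Each element of $\hat K$ equals $I$ with probability $2/k$, and each other index does so with probability at most $1/k$.

If $\hat v_i=-1$ for some $i$, the loss is at least $\frac12$ unless $I=i$, so its expectation is at least $\frac12-\frac1k$. Otherwise, let $A$ be the abstain set. The expected loss is then at least
$$\tfrac14\Pr[I\notin A]+\tfrac14+\tfrac{|A|}{4k}\ \ge\ \tfrac12-\tfrac n{4k}.$$
In either case it exceeds $3/8$ by at least $\frac18-\frac nk\ge\frac1{20}$. Some fixed $K$ achieves this average. ∎

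## 6 Features and multiclass labels

### 6.1 Predictors with arbitrary outputs

Let $\mathcal Q$ be a finite family of maps from a feature space $\mathcal X$ to $[N]$. Let $\mathcal H$ consist of all predictors $x\mapsto r_{q(x)}$ with $q\in\mathcal Q$ and $r_1,\dots,r_N\in\mathcal Y$. Such a predictor takes $Nk+\log_2|\mathcal Q|$ bits to describe, but the factor $k$ does not appear in the regret.

**Corollary 13.** Let $\vec f$ have width at most $B$, where $B\ge 1$. From $2n$ independent examples of any distribution on $\mathcal X\times\mathcal Y$, one can learn $\hat h:\mathcal X\to\mathcal V$ with
$$\mathbb E\,\ell_{\rm abs}(\hat h(X),Y)\le\min_{h\in\mathcal H}\mathbb E\,\ell(h(X),Y)+6\sqrt{\frac{BN}n}+\sqrt{\frac{\ln|\mathcal Q|}{2n}} .$$

*Proof.* For each $q\in\mathcal Q$, run the method separately in each cell of $q$, using the first $n$ examples. Predict arbitrarily in empty cells.

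Suppose cell $j$ has probability $\theta_j>0$ and receives $n_j$ examples. By Theorem 8, its conditional regret is at most $4\sqrt{2B/(n_j+1)}$. This also holds when $n_j=0$. Since $\mathbb E[1/(n_j+1)]\le1/(n\theta_j)$, Jensen's inequality bounds the total regret by
$$4\sum_j\sqrt{2B\theta_j/n}\le6\sqrt{BN/n}.$$

Now choose among the $|\mathcal Q|$ resulting predictors by their empirical loss on the other $n$ examples. By Hoeffding's maximal inequality, this adds at most $\sqrt{\ln|\mathcal Q|/(2n)}$. ∎

For example, against decision trees with $N$ leaves on $D\ge2$ binary features, the regret is $O(\sqrt{N(B+\log D)/n})$.

As a second example, suppose that $\mathcal X=[0,1]^D$ and that the conditional law of $Y$ is $s$-Hölder in total variation, with $s\le1$. A grid of side $\delta$ approximates the Bayes risk of $\ell$ within $O(\delta^s)$. Taking $\delta=n^{-1/(2s+D)}$ gives excess risk $O(n^{-s/(2s+D)})$ for bounded width, uniformly in $k$. This is the minimax rate for a single binary output (Audibert and Tsybakov, 2007).

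### 6.2 Multiclass structured abstention

Now let labels lie in $[C]^k$ and predictions in $([C]\cup\{0\})^k$. For a polymatroid $f$ with $f([k])\le1$, the multiclass structured abstain loss of Finocchiaro et al. (2025) is, in our normalization,
$$\tfrac12f\big(\mathrm{mis}(v,y)\setminus\{v=0\}\big)+\tfrac12f\big(\mathrm{mis}(v,y)\big).$$

**Corollary 14.** For all $k$ and $C$, there is a polynomial-time learner for this loss with regret at most $4/\sqrt n$ against $[C]^k$.

*Proof.* We follow the reduction of Finocchiaro et al. (2025), which uses the binary encoding of Ramaswamy et al. (2018). Encode each class by a block of $\lceil\log_2C\rceil$ bits. Apply Theorem 8 to the symmetric polymatroid $S\mapsto f(\{i:S\text{ meets block }i\})$.

Decode a block of the output to the class it encodes, if there is one, and to $0$ otherwise. A block decoded to $0$ differs from every class encoding, so it was already counted in the second term of the loss. Decoding therefore leaves the second term unchanged and can only decrease the first. Encoding a benchmark $r\in[C]^k$ does not change its loss. ∎

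## Appendix A. Omitted proofs

**Proof of Lemma 2.** In the symmetric case, submodularity shows that each inner maximum in Definition 1 is attained at $y=r$. The sum then telescopes to $f([k])$.

For Jaccard loss, fix $r$ and $\pi$, and let $R=\{r>0\}$. Consider an index $i$ with predecessor set $P$ under $\pi$, and a label $y$ with foreground $F=\{y>0\}$. We may assume $y_i=r_i$, as otherwise the marginal is zero. Put $S=\mathrm{mis}(r,y)\cup P$ and $U=S\cup F$. Then $U\supseteq R\cup P$ and $F\setminus S\subseteq R$.

If $R=\varnothing$, then $F\subseteq S$, so $J_y(i\mid S)=0$ unless $S=\varnothing$. Only the first index of $\pi$ contributes, and the sum is at most $1$.

Now suppose $R\ne\varnothing$, so that $J_y(S)=1-|F\setminus S|/|U|$. If $i\in R$, then $i\in F$ and $J_y(i\mid S)=1/|U|\le1/|R|$. These indices contribute at most $1$ in total. If $i\notin R$, then $i\notin U$, and with $t=|R\cup P|$,
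$$J_y(i\mid S)=\frac{|F\setminus S|}{|U|(|U|+1)}\le|R|\Big(\frac1t-\frac1{t+1}\Big).$$
As $i$ ranges over $[k]\setminus R$, the value $t$ ranges over $|R|,\dots,k-1$. These indices therefore also contribute at most $1$. ∎

**Proof of Lemma 9.** Let $\delta=\frac13\min\{1,\sqrt{d/n}\}$ and draw $\sigma\in\{0,1\}^d$ uniformly. An example consists of a uniform $x\in[d]$ and a bit that equals $\sigma_x$ with probability $(1+\delta)/2$.

If $\sigma$ and $\sigma'$ differ in one coordinate, the corresponding sample distributions have KL divergence
$$\frac nd\,\delta\ln\frac{1+\delta}{1-\delta}\le\frac{3n\delta^2}{d}\le\frac13 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, for each $x$, the classifier differs from $\sigma_x$ with probability at least $1/4$. Each such mistake adds $\delta/d$ to the excess error. The expected excess error is therefore at least $\delta/4$ on average over $\sigma$, and so for some $\sigma$. ∎
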